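\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\cc}{{\mathbb C}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\ee}{{\mathbb E}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Stationary Quantum Channels on Quasi-Local Algebras:\\ Coding Theorems and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider arbitrary stationary quantum channels between quasi-local algebras with finite-dimensional sites. We assume no causality, no mixing, and no decay of memory beyond quasi-locality. Codes must work for all inputs outside the code block, provided these inputs are independent of any shared resource. We prove that the classical capacity, the entanglement-assisted capacity and the quantum capacity with shared randomness are given by quantiles of mutual or coherent information rates. If the channel preserves ergodicity in the presence of a reference system, they are suprema of these rates over ergodic inputs. This extends the coding theorem of Bjelakovi\'c and Boche from classical to quantum inputs and removes its memory hypothesis. For channels with decaying input memory and anticipation, the quantum capacity needs no shared randomness. Two ergodic examples mark the limits of these results. The first is causal and input memoryless, and it violates the strong converse. The second has positive quantum capacity with shared randomness, but capacity zero for deterministic subspace codes.
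\end{abstract}

\section{Introduction}
The capacities of a memoryless quantum channel are described by entropies. This holds for classical messages \cite{holevo,sw}, for classical messages with entanglement assistance \cite{bsst}, and for quantum states \cite{devetak}. For a channel with memory one expects entropy rates to take their place.

Bjelakovi\'c and Boche \cite{bb} confirmed this for stationary ergodic classical-quantum channels (cq-channels) with decaying input memory and anticipation (DIMA). The capacity of such a channel is the supremum of the Holevo information rate over ergodic inputs. They deduced the classical capacity of quantum channels that are input memoryless, causal and output weakly mixing, and they left general ergodic quantum channels for later work.

The DIMA condition says that a guard interval of fixed length shields the whole output of a block, however long, from the surrounding inputs. It is a strong requirement, since it asks that small influences on individual letters do not add up. In this paper we prove coding theorems for \emph{every} stationary channel between quasi-local algebras with finite-dimensional sites. Our decoders depend only on the fraction of short sub-blocks that pass a test. By quasi-locality, the surrounding inputs have almost no effect on the mean of this fraction.

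\subsection{Overview and Outline}
Section \ref{channels} contains the definitions and the main statements. Theorem \ref{main} gives the classical capacity, the entanglement-assisted capacity and the random-code quantum capacity of a stationary channel. It also gives the deterministic quantum capacity under the DIMA condition. Theorem \ref{ergodic} simplifies the formulas for ergodic channels. Corollary \ref{cq} shows that the capacity formula of \cite{bb} holds with continuity in place of DIMA.

Section \ref{tests} constructs the tests and proves the estimate behind all converses. Section \ref{classical} treats classical information, and Section \ref{quantum} treats assisted and quantum codes.

Section \ref{examples} gives two examples. The first satisfies all hypotheses of \cite{bb} and attains the weak converse bound of that paper asymptotically. Hence that bound cannot be replaced by a strong converse. The second shows that for deterministic subspace codes the DIMA condition cannot simply be dropped.

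\subsection{Related Work}
For classical channels, quantile formulas go back to Winkelbauer \cite{winkelbauer}, Kieffer \cite{kieffer74}, and Gray and Ornstein \cite{go}. Kieffer \cite{kieffer81} proved block coding theorems for the transmission of sources over weakly continuous classical channels. The form of our formulas, and the idea that a weak continuity property can suffice, come from these papers. Our contribution to the coding theorem concerns quantum inputs and quantum tasks.

Kretschmann and Werner \cite{kw} proved coding theorems for forgetful quantum channels and named the non-forgetful case as an open problem. Datta and Dorlas \cite{dd} found the classical capacity under Markovian correlated noise. Dorlas and Morgan proved a strong converse for product-state codes under ergodic Markovian noise \cite{dm2}. They also showed that the strong converse fails for a periodic channel \cite{dm1}, whereas our example is output weakly mixing. Information-spectrum formulas \cite{hn,bd} apply to any prescribed sequence of block channels. They are not expressed through entropy rates, and they do not address unknown surrounding inputs.

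The closest recent work concerns channels that approximate a memoryless one. Girardi, Datta, De Palma and Lami \cite{gddl} treat classical communication under perturbations that are small in a Wasserstein sense. Ye, Bergh and Datta \cite{ybd} use inner and outer codes for classical and quantum communication under a condition on Choi states. Rizzo et al.\ \cite{rizzo} obtain robust quantum codes with a shared seed. In our setting there is no memoryless reference channel.

Several of our tools are known. We use universal typical projections \cite{ky}, the passage from compression with side information to channel coding \cite{dw,rr}, position-based coding \cite{ajw} and decoupling \cite{dbwr}. We also use the conversion of codes into tests \cite{mw} and the expurgation of quantum codes \cite{bkn}. The second example uses neighbourhoods of subspaces as in \cite{eh} and Lipschitz observables as in \cite{dmtl}.

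\subsection{Notation}
Throughout, $\cA$ is the algebra of $d\times d$ matrices, $d\ge2$, and $\cB$ is another full matrix algebra. A \emph{reference algebra} $\cR$ is a full matrix algebra or the algebra $\fF(X)$ of diagonal matrices indexed by a finite set $X$. We write $\cA^{\zz}$ for the quasi-local algebra, $\cA^n$ for its part on $[1,n]$, and $T$ for the shift of observables by one site to the right.

The restriction of a state $\theta$ to $[1,n]$ is $\theta^n$, and subscripts $R,A,B$ denote marginals. States of finite systems are identified with density operators. A \emph{test} is an operator $t$ with $0\le t\le\idn$. Logarithms have base $2$, $S$ is the von Neumann entropy and $s$ is its rate. Fidelity means squared fidelity. The known results (F1)--(F7) that we use are stated in the appendix.

\section{Stationary Quantum Channels}\label{channels}
As in \cite{bb}, a \emph{channel} is a completely positive unital map $K:\cB^{\zz}\to\cA^{\zz}$. It is \emph{stationary} if $K\circ T=T\circ K$. A cq-channel $W$ on an alphabet $A$ with $d$ letters is \emph{continuous} if $x\mapsto W(x,b)$ is continuous on $A^\zz$ for every $b\in\cB^\zz$. Continuous cq-channels are exactly the channels with range in the diagonal subalgebra $C(A^{\zz})$. They include all DIMA cq-channels \cite{bb}.

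\subsection{Information Rates and Ergodicity}
For a state $\rho$ on $(\cR\otimes\cB)^n$, the coherent and mutual information are
\[c_n(\rho):=S(\rho_B)-S(\rho),\qquad i_n(\rho):=S(\rho_R)+c_n(\rho).\]
The letter $g$ will stand for either $c$ or $i$. For a stationary state $\theta$ we put $g(\theta):=\lim_n g_n(\theta^n)/n$.

Let $K$ be stationary and write $K_{\cR}:=\id_{\cR^\zz}\otimes K$. A stationary state $\varphi$ on $(\cR\otimes\cA)^{\zz}$ gives the stationary state $\psi_\varphi:=\varphi\circ K_{\cR}$. Let $\mu_\varphi$ be the ergodic decomposition of $\psi_\varphi$. We define the \emph{information quantile}
\begin{equation}\label{defJ}
J(\cR,g):=\sup\Big\{r:\ \sup_{\varphi\text{ ergodic}}\mu_\varphi\{\theta:g(\theta)>r\}=1\Big\}.
\end{equation}
If $\varphi$ is ergodic, so is $\varphi_R$. By uniqueness of the decomposition, $\theta_R=\varphi_R$ almost surely, and therefore
\begin{equation}\label{ic}
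i(\theta)=s(\varphi_R)+c(\theta)\quad\text{for $\mu_\varphi$-almost all }\theta .
\end{equation}

We call a stationary channel \emph{ergodic} if $\psi_\varphi$ is ergodic for every $\cR$ and every ergodic $\varphi$. In \cite{bb} it is proposed to use this word for the extreme points of the set of stationary channels. Theorem \ref{main} covers those channels too, since it needs only stationarity. Theorem \ref{ergodic} is claimed only for our definition.

Following \cite{bb}, $K$ is \emph{output weakly mixing} if for all $b_1,b_2\in\cB^\zz$ and all states $\omega$ on $\cA^\zz$,
\[\lim_{n\to\infty}\frac1n\sum_{j=0}^{n-1}|\omega(D_j)|=0,\qquad D_j:=K(b_1T^jb_2)-K(b_1)K(T^jb_2).\]

\begin{lemma}\label{mixing}
A stationary output weakly mixing channel is ergodic.
\end{lemma}
\begin{IEEEproof}
Let $\varphi$ be ergodic. It suffices to check the correlation criterion in (F1) for $y_1=r_1\otimes b_1$ and $y_2=r_2\otimes b_2$ with local self-adjoint $r_1,r_2$. We have
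\[\psi_\varphi(y_1T^jy_2)=\varphi\big(K_\cR(y_1)\,T^jK_\cR(y_2)\big)+\varphi(r_1T^jr_2\otimes D_j).\]
The Ces\`aro means of the first term tend to $\psi_\varphi(y_1)\psi_\varphi(y_2)$.

For the second term, take $\ell$ large and let $j\ge\ell$ run through one residue class modulo $\ell$. Then $r_1$ and the $T^jr_2$ have disjoint supports, so they generate a commutative algebra $C(\Omega)$. On $C(\Omega)\otimes\cA^\zz$ the state $\varphi$ disintegrates as $\int\delta_x\otimes\omega_x\,p(dx)$. The modulus of the second term is therefore at most $\|r_1\|\|r_2\|\int|\omega_x(D_j)|\,p(dx)$. Its Ces\`aro means tend to zero by dominated convergence.
\end{IEEEproof}

\subsection{Continuity Properties and Codes}
A \emph{boundary condition} for $[1,n]$ is a state $\omega$ on $\cA^{\zz\setminus[1,n]}$. It defines a trace-preserving completely positive map $\cN_{n,\omega}$ by
\[\tr\big(\cN_{n,\omega}(\rho)\,b\big)=(\rho\otimes\omega)(K(b))\qquad(b\in\cB^n).\]
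A stationary channel is \emph{input memoryless and causal} (IMC) if $K(\cB^n)\subset\cA^n$ for all $n$. In that case $\cN_{n,\omega}$ does not depend on $\omega$.

It is \emph{DIMA} if for every $\eps>0$ there is an $m$ with the following property. For all $n$, all tests $b\in\cB^n$ and all states $\rho,\rho'$ on $\cA^\zz$ that agree on $[1-m,n+m]$,
\begin{equation}\label{dima}
|\rho(K(b))-\rho'(K(b))|\le\eps .
\end{equation}
Here $m$ does not depend on $n$. This is how the condition is first defined for cq-channels in \cite{bb}, and how it is used there. If $m$ may depend on $n$, every channel satisfies \eqref{dima}.

We use three kinds of codes of length $n$ and size $M$.
\begin{enumerate}
\item A \emph{classical code} consists of states $\rho_1,\dots,\rho_M$ on $\cA^n$ and tests $b_j\in\cB^n$ with $\sum_jb_j\le\idn$. As in \cite{bb}, the error of message $j$ is the supremum of $\bar\rho(K(\idn-b_j))$ over all extensions $\bar\rho$ of $\rho_j$ to $\cA^\zz$. The error $e$ of the code is the maximum over $j$, and $\bar e$ is the average.
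\item An \emph{assisted code} consists of a state on a finite-dimensional system $A'B'$, encoding maps from $A'$ to the $n$ input sites, one for each message, and a measurement on $B'$ and the $n$ output sites. Its error is the supremum of the error probability for $\cN_{n,\omega}$ over all messages and all $\omega$.
\item A \emph{subspace code} consists of an isometry $V:\cc^M\to(\cc^d)^{\otimes n}$ and a trace-preserving completely positive decoder $\Lambda$ from the output sites to $\cc^M$. A \emph{random subspace code} is a finite family $(V_w,\Lambda_w)$ with probabilities $p_w$. Its error is
\[\sup_{\omega}\ \sup_{\|\xi\|=1}\ \sum_wp_w\Big(1-\langle\xi|\Lambda_w\big(\cN_{n,\omega}(V_w\pr{\xi}V_w^*)\big)|\xi\rangle\Big).\]
A single subspace code is the case of one index $w$.
\end{enumerate}
In 2) and 3) the boundary condition may depend on the code and the message, but it is independent of the shared state and of $w$.

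A rate $r$ is achievable if there are codes of all lengths with $\liminf\frac1n\log M_n\ge r$ and error tending to zero. The suprema of achievable rates are $C(K)$ for classical codes, $C_E(K)$ for assisted codes, $Q(K)$ for subspace codes and $Q_r(K)$ for random subspace codes.

\subsection{Statement of the Coding Theorems}
\begin{theorem}[Stationary channels]\label{main}
Let $K:\cB^\zz\to\cA^\zz$ be a stationary channel and let $X$ be a finite set with $|X|\ge d$. Then
\[C(K)=J(\fF(X),i),\qquad C_E(K)=J(\cA,i),\qquad Q_r(K)=J(\cA,c).\]
If $K$ is also DIMA, then $Q(K)=Q_r(K)$.
\end{theorem}

To state the ergodic case, put
\[J_n(\cR,g):=\sup_{\phi}\ \inf_{\omega}\ g_n\big((\id\otimes\cN_{n,\omega})(\phi)\big),\]
where $\phi$ runs through the states on $(\cR\otimes\cA)^n$.

\begin{theorem}[Ergodic channels]\label{ergodic}
Let $K$ be ergodic. For each of the three pairs $(\cR,g)$ in Theorem \ref{main},
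\begin{equation}\label{ergformula}
J(\cR,g)=\sup_{\varphi\text{ ergodic}}g(\psi_\varphi)=\lim_{n\to\infty}\frac{J_n(\cR,g)}n=\sup_n\frac{J_n(\cR,g)}n .
\end{equation}
Every classical code of length $n$ and size $M$ satisfies
\begin{equation}\label{weak}
(1-\bar e)\log M\le nC(K)+1 .
\end{equation}
\end{theorem}

For an IMC channel and $|X|=d^2$, the number $J_n(\fF(X),i)$ is the maximal Holevo information of the block channel, because $d^{2n}$ signal states suffice. With Lemma \ref{mixing}, we recover the result of \cite{bb} on output weakly mixing IMC channels.

\begin{corollary}\label{cq}
Let $W$ be a stationary continuous cq-channel, and let $C(W)$ be its capacity for code words in $A^n$. For an ergodic measure $p$ on $A^\zz$, let $\mu_p$ be the ergodic decomposition of the joint input-output state $\psi_{p,W}$. Then
\[C(W)=\sup\Big\{r:\sup_{p\text{ ergodic}}\mu_p\{\theta:i(\theta)>r\}=1\Big\}.\]
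In particular, if $\psi_{p,W}$ is ergodic for every ergodic $p$, then $C(W)=\sup_{p\text{ ergodic}}i(\psi_{p,W})$.
\end{corollary}

\begin{remark}
Some continuity is needed here. Let $W$ reproduce a binary input $x$, unless $x_j=0$ for all sufficiently negative $j$, in which case it outputs only zeros. Under every ergodic $p$ the output equals the input almost surely, so the supremum of the information rates is $1$. Every code word has an extension with output zero, so $C(W)=0$.
\end{remark}

\section{Results on Typical Tests}\label{tests}
From now on $K$ is stationary. For given $k\le n$ we put $N:=\lfloor n/k\rfloor$. We divide $[1,n]$ into $N$ \emph{sub-blocks} of length $k$ and a remainder of fewer than $k$ sites. A state on $(\cR\otimes\cA)^\zz$ that agrees with $\varphi$ on $[1,n]$ is called an \emph{$n$-extension} of $\varphi$.

Our first lemma takes over the role of the DIMA condition.

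\begin{lemma}[Locality]\label{local}
Let $\varphi$ be stationary, let $f\in(\cR\otimes\cB)^k$, and put $\bar f_n:=\frac1N\sum_{j=0}^{N-1}T^{jk}f$. Then $\bar\varphi(K_\cR(\bar f_n))\to\psi_\varphi(f)$ as $n\to\infty$, uniformly over the $n$-extensions $\bar\varphi$ of $\varphi$.
\end{lemma}
\begin{IEEEproof}
Choose a local $y$ with $\|K_\cR(f)-y\|\le\eps$. The number of $j<N$ for which $T^{jk}y$ is not supported in $[1,n]$ is bounded independently of $n$. For all other $j$, the states $\bar\varphi$ and $\varphi$ agree on $T^{jk}y$. Hence $|(\bar\varphi-\varphi)(K_\cR(\bar f_n))|\le2\eps+O(1/N)$. By stationarity, $\varphi(K_\cR(\bar f_n))=\psi_\varphi(f)$.
\end{IEEEproof}

Next we construct a test whose partial trace is bounded in operator norm. Such a bound remains useful whatever the output state is.

\begin{lemma}[Conditional tests]\label{cond}
Let $\psi$ be a stationary state on $(\cR\otimes\cB)^\zz$ whose ergodic decomposition $\mu$ satisfies $\mu\{c>r\}>1-\lambda$. For all large $k$ there is a test $t\in(\cR\otimes\cB)^k$ with
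\[\psi(t)\ge1-\lambda,\qquad\tr_Rt\le2^{-kr}\idn .\]
\end{lemma}
\begin{IEEEproof}
Consider sets of ergodic states of the form
\[\Omega=\{\theta:\ \theta(-\log\sigma)<\ell a,\ \ s(\theta_B)>a+r'\}.\]
Here $\ell\ge1$, the numbers $a$ and $r'>r$ are rational, and $\sigma$ belongs to a countable dense set of invertible density operators in $(\cR\otimes\cB)^\ell$. These countably many Borel sets cover $\{c>r\}$. So finitely many of them, $\Omega_1,\dots,\Omega_m$, have a union of measure greater than $1-\lambda$.

Fix one such set $\Omega$ and put $H:=\frac1\ell\sum_{j=0}^{k-\ell}T^j(-\log\sigma)$. Sorting $j$ modulo $\ell$ writes $H$ as the mean of $\ell$ operators $H_u$. Each $2^{-H_u}$ is a tensor product of copies of $\sigma$ and of the identity on at most $2\ell$ sites. Since $H\mapsto\tr2^{-H}$ is convex, we get $\tr2^{-H}\le D^{2\ell}$ with $D:=\tr\idn_{\cR\otimes\cB}$.

Let $\Pi$ be the spectral projection of $H$ for $(-\infty,ka]$. Then $\tr\Pi\le D^{2\ell}2^{ka}$. For $\theta\in\Omega$, (F1) and Chebyshev's inequality give $\theta(\Pi)\to1$.

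Let $P\in\cB^k$ be the spectral projection of $\tr_R\Pi$ for $[0,2^{-kr'}]$. Then $\tr(\idn-P)\le D^{2\ell}2^{k(a+r')}$, so (F3) gives $\theta(P)\to1$ for $\theta\in\Omega$. By (F4), the test $t_\Omega:=P\Pi P$ satisfies
\[\theta(t_\Omega)\to1\quad(\theta\in\Omega),\qquad\tr_Rt_\Omega\le2^{-kr'}\idn .\]

Finally put $G:=\sum_{u=1}^mt_{\Omega_u}$ and $t:=kG(\idn+kG)^{-1}$. Since $t\le kG$ and each $r'$ exceeds $r$, we have $\tr_Rt\le2^{-kr}\idn$ for large $k$. The function $x/(1+x)$ is operator monotone, so $t\ge\frac k{k+1}t_{\Omega_u}$ for every $u$. Thus $\theta(t)\to1$ on $\bigcup_u\Omega_u$. Fatou's lemma gives $\psi(t)\ge1-\lambda$ for large $k$.
\end{IEEEproof}

\begin{lemma}[Robust tests]\label{robust}
Let $\cR=\cA$, $0<\gamma<1$ and $\kappa:=2+2\log d$. Let $\varphi$ be stationary with $\mu_\varphi\{c>r\}>1-\gamma^2$. For all large $n$ there is a test $t_n\in(\cR\otimes\cB)^n$ such that
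\[\tr_Rt_n\le2^{-n(r-\kappa\gamma)}\idn,\qquad\tr\big(t_n\,(\id\otimes\cN_{n,\omega})(\varphi^n)\big)\ge1-2\gamma\quad\text{for all }\omega .\]
\end{lemma}
\begin{IEEEproof}
Take $k\ge1/\gamma$ and $t$ from Lemma \ref{cond}, with $\lambda=\gamma^2$. Measure $(t,\idn-t)$ on each sub-block, and let $t_n$ be the test that accepts if at most $\gamma N$ of these measurements fail.

With $f=\idn-t$, Markov's inequality gives $\idn-t_n\le\bar f_n/\gamma$. By Lemma \ref{local}, the expectation of $\bar f_n$ is at most $2\gamma^2$ for all $\omega$ once $n$ is large. This proves the second claim.

The test $t_n$ is a sum of at most $2^N$ tensor products. Each has at most $\gamma N$ factors $\idn-t$, and $\tr_R(\idn-t)\le d^k\idn$. The hypothesis forces $2^r\le d$, so $d^k\le d^{2k}2^{-kr}$. The remainder contributes at most $d^k$. Hence
\[\tr_Rt_n\le2^N\,2^{-krN}\,d^{2\gamma n}\,d^k\,\idn ,\]
which gives the first claim for large $n$.
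\end{IEEEproof}

For the converses we repeat a code independently along the chain. Let $\phi_1,\dots,\phi_L$ be states on $(\cR\otimes\cA)^n$ and put $m:=nL$. Let $\varphi'$ be the product state that carries $\phi_1\otimes\dots\otimes\phi_L$ on $[1,m]$ and on each translate by a multiple of $m$. Put $\varphi:=\frac1m\sum_{u=0}^{m-1}\varphi'\circ T^u$. Let $\psi_j$ be the restriction of $\varphi'\circ K_\cR$ to the $j$-th block of length $n$, regarded as a state on $(\cR\otimes\cB)^n$.

\begin{lemma}[Periodic inputs]\label{periodic}
a) The state $\varphi$ is ergodic. On a common probability space there are a random state $\theta$ with law $\mu_\varphi$ and random states $\theta_1,\dots,\theta_L$ on $(\cR\otimes\cB)^n$ such that $\ee\theta_j=\psi_j$ and, almost surely,
\begin{equation}\label{super}
(\theta_j)_R=(\phi_j)_R,\qquad g(\theta)\ge\frac1{nL}\sum_{j=1}^Lg_n(\theta_j)\quad(g=c,i).
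\end{equation}

b) If $g=i$, put $\tau_j:=(\phi_j)_R$. If $g=c$, assume $\cR=\cA$ and put $\tau_j:=\idn$. Let $M\ge1$, and let $t_1,\dots,t_L$ be tests with
\begin{equation}\label{meta}
\tr\big(t_j(\tau_j\otimes\sigma)\big)\le1/M\quad\text{for all states $\sigma$ on }\cB^n .
\end{equation}
Then there is a random variable $Z\in[0,1]$ with mean $\eps:=1-\frac1L\sum_j\psi_j(t_j)$ such that
\begin{equation}\label{fano}
n\,g(\theta)\ge(1-Z)\log M-1-Zn\log d .
\end{equation}
For $g=i$ the last term can be omitted.

c) If such data exist for all large $n$, with $\liminf\frac1n\log M\ge r$ and $\eps\to0$, then $J(\cR,g)\ge r$.
\end{lemma}
\begin{IEEEproof}
a) Let $\theta'$ be any $T^m$-ergodic state and put $\theta:=\frac1m\sum_{u=0}^{m-1}\theta'\circ T^u$. For self-adjoint $y$, the averages $\frac1k\sum_{j<k}T^jy$ converge in mean square to the same constant $\theta(y)$ under every $\theta'\circ T^u$. So $\theta$ is ergodic by (F1). In particular $\varphi$ is ergodic.

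Now draw $\theta'$ from the $T^m$-ergodic decomposition of $\varphi'\circ K_\cR$, and let $\theta_j$ be its restrictions to the blocks. The ergodic state $\theta$ has mean $\psi_\varphi$, so its law is $\mu_\varphi$. Since $\varphi'_R$ is $T^m$-ergodic, $\theta'_R=\varphi'_R$ almost surely. By (F2), the entropy rates of $\theta$ and its marginals equal those of $\theta'$ and its marginals. Superadditivity of $c_n$ gives \eqref{super} for $g=c$. For $g=i$ we add $s(\theta'_R)=\frac1m\sum_jS((\phi_j)_R)$.

b) The number $g_n(\theta_j)$ is the relative entropy of $\theta_j$ with respect to $\tau_j\otimes(\theta_j)_B$. Apply monotonicity under the measurement $(t_j,\idn-t_j)$ and bound the binary entropy by $1$. This gives
\[g_n(\theta_j)\ge\theta_j(t_j)\log M-(1-\theta_j(t_j))\log\tr\tau_j-1 .\]
Insert this in \eqref{super} and put $Z:=1-\frac1L\sum_j\theta_j(t_j)$.

c) We have $Z\le\sqrt\eps$ with probability at least $1-\sqrt\eps$. So \eqref{fano} gives $\mu_\varphi\{g>r'\}\to1$ for every $r'<r$.
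\end{IEEEproof}

\section{Coding Theorem for Classical Information}\label{classical}
This section proves the first formula of Theorem \ref{main}, together with Corollary \ref{cq} and Theorem \ref{ergodic}. The surrounding inputs may depend on the code book and on the message. For this reason we use random coding only inside a sub-block, and we protect the whole word by a minimum distance.

\begin{theorem}[Classical codes: direct part]\label{cdirect}
For every finite set $X$ we have $C(K)\ge J(\fF(X),i)$.
\end{theorem}
\begin{IEEEproof}
Let $r<J(\fF(X),i)$ and $0<\gamma<1$. Choose an ergodic $\varphi$ with $\mu_\varphi\{i>r\}>1-\gamma^2$ and put $h:=s(\varphi_R)$. By \eqref{ic}, $\mu_\varphi\{c>r-h\}>1-\gamma^2$. Since $c\le0$ for a commutative reference, $r<h$.

\emph{Step 1: one sub-block.} Choose $k$ large enough for Lemma \ref{cond} and such that $\frac1k\log(4/\gamma^2)\le\gamma$. We obtain a test $t=\sum_{a\in X^k}\pr a\otimes t_a$ with
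\[\psi_\varphi(t)\ge1-\gamma^2,\qquad\sum_at_a\le2^{k(h-r)}\idn .\]
Put $L:=\lceil2^{k(h-r)}/\gamma^2\rceil$, and let $u:X^k\to\{1,\dots,L\}$ be a uniformly random function. Apply (F5) to the tests $t_a$ in each fibre of $u$. This gives tests $b_a$ whose sum over each fibre is at most $\idn$, and
\[\ee(\idn-b_a)\le2(\idn-t_a)+\frac4L\sum_{a'}t_{a'}\le2(\idn-t_a)+4\gamma^2\idn .\]
We can therefore fix $u$ so that $f:=\sum_a\pr a\otimes(\idn-b_a)$ satisfies $\psi_\varphi(f)\le6\gamma^2$.

\emph{Step 2: good words.} Write $\varphi^n=\sum_{x\in X^n}p(x)\pr x\otimes\rho_x$. For a word $x$ with $p(x)>0$ and sub-blocks $a_0,\dots,a_{N-1}$, put
\[\eps(x):=\sup_{\bar\rho}\ \frac1N\sum_{j=0}^{N-1}\bar\rho\big(K(T^{jk}(\idn-b_{a_j}))\big),\]
where $\bar\rho$ runs through the extensions of $\rho_x$.

Take any family of extensions $\bar\rho_x$. The state $\sum_xp(x)\pr x\otimes\bar\rho_x$, tensored with an arbitrary state on the other reference sites, is an $n$-extension of $\varphi$. So Lemma \ref{local} gives $\sum_xp(x)\eps(x)\le7\gamma^2$ for large $n$. Call $x$ \emph{good} if $\eps(x)\le14\gamma^2$. The good words have probability at least $1/2$. By (F3), there are at least $2^{n(h-\gamma)}$ of them for large $n$.

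\emph{Step 3: the code.} Call two words \emph{close} if they differ in at most $2\gamma N$ of the $N$ sub-blocks. At most $2^N|X|^{2\gamma n+k}$ words are close to a given one, itself included. Greedy colouring with this number of colours gives distinct close words different colours.

Label each word by its colour and by $(u(a_0),\dots,u(a_{N-1}))$. Choose a label carried by the largest number $M$ of good words. These words are the messages, and $x$ is encoded as $\rho_x$. For large $n$,
\[\frac1n\log M\ge h-\gamma-\frac1k\log(2L)-\Big(2\gamma+\frac kn\Big)\log|X|\ge r-(3+2\log|X|)\gamma .\]

On each sub-block the decoder measures the tests $b_a$ of the fibre prescribed by the label, completed by a failure outcome. It then looks for a message that agrees with the outcomes on all but at most $\gamma N$ sub-blocks. There is at most one, because distinct messages are not close.

If $x$ is sent, the expected number of wrong outcomes is at most $14\gamma^2N$ for every extension of $\rho_x$. Markov's inequality gives $e\le14\gamma$. For each $\gamma$ this holds for all large $n$. Letting $\gamma$ tend to zero slowly with $n$ shows that $r$ is achievable.
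\end{IEEEproof}

\begin{theorem}[Classical codes: converse]\label{cconverse}
If $|X|\ge d$, then $C(K)\le J(\fF(X),i)$.
\end{theorem}
\begin{IEEEproof}
Consider codes that achieve a rate $r$. For any fixed $\omega$,
\[M(1-\bar e)\le\sum_j\tr\cN_{n,\omega}^*(b_j)\le d^n .\]
For large $n$ we may thus discard at most half of the messages and assume $M\le|X|^n$. Choose distinct $x_j\in X^n$ and put
\begin{equation}\label{codestate}
\phi_1:=\frac1M\sum_j\pr{x_j}\otimes\rho_j,\qquad t_1:=\sum_j\pr{x_j}\otimes b_j .
\end{equation}
Condition \eqref{meta} holds with $L=1$ and $g=i$. The other blocks of $\varphi'$ form a boundary condition, so $\eps\le\bar e$. Lemma \ref{periodic}c) gives $J(\fF(X),i)\ge r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cq}]
Take $X=A$. For an ergodic $p$, let $\varphi$ be the diagonal state in which reference and input carry the same sequence, with law $p$. Then $\varphi$ is ergodic and $\psi_\varphi=\psi_{p,W}$. For this $\varphi$, the proof of Theorem \ref{cdirect} gives $\rho_x=\pr x$, so the code consists of words.

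Conversely, the words of a code with $e<1/2$ are distinct. Use them as the $x_j$ in \eqref{codestate}. The state $\varphi$ of Lemma \ref{periodic} then has the form just described, and the proof of Theorem \ref{cconverse} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{ergodic}]
For ergodic $\varphi$ the measure $\mu_\varphi$ is the point mass at $\psi_\varphi$. This gives the first equality in \eqref{ergformula}.

Apply Lemma \ref{periodic}a) with $L=1$ to a state $\phi$. Taking expectations in \eqref{super} and using the convexity of $c_n$, we get $n\,g(\psi_\varphi)\ge g_n(\psi_1)$. Here $\psi_1=(\id\otimes\cN_{n,\omega})(\phi)$, with $\omega$ a product of copies of $\phi_A$. Hence $J_n\le nJ$ for all $n$.

For the reverse bound, let $\varphi$ be ergodic and put $\rho:=(\id\otimes\cN_{n,\omega})(\varphi^n)$. Let $\hat\rho$ be the mean of the restrictions of $\rho$ to the sub-blocks of length $k$. By (F2),
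\[c_n(\rho)\ge Nc_k(\hat\rho)-k\log\tr\idn_\cR .\]
By Lemma \ref{local}, $\hat\rho\to\psi_\varphi^k$ uniformly in $\omega$. Also $\frac1nS(\rho_R)=\frac1nS(\varphi_R^n)\to s(\varphi_R)$. Letting first $n$ and then $k$ tend to infinity gives $\liminf J_n/n\ge g(\psi_\varphi)$. This proves \eqref{ergformula}.

For \eqref{weak}, choose $X$ with $|X|\ge d$ and $|X|^n\ge M$, and use \eqref{codestate}. Taking the expectation of \eqref{fano} gives $(1-\bar e)\log M-1\le n\,i(\psi_\varphi)$. By Theorem \ref{cdirect}, $i(\psi_\varphi)\le C(K)$.
\end{IEEEproof}

\section{Extension to Assisted and Quantum Codes}\label{quantum}
We now prove the remaining assertions of Theorem \ref{main}.

\begin{theorem}[Assisted codes]
$C_E(K)=J(\cA,i)$.
\end{theorem}
\begin{IEEEproof}
\emph{Direct part.} Let $0<r<J(\cA,i)$ and let $\gamma>0$ be small. Choose an ergodic $\varphi$ with $\mu_\varphi\{i>r\}>1-\gamma^2$ and put $h:=s(\varphi_R)$. By \eqref{ic}, Lemma \ref{robust} applies with $r-h$ in place of $r$ and gives tests $t_n$.

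Let $\Pi$ be the spectral projection of $\varphi_R^n$ for $[0,2^{-n(h-\gamma)}]$. Its complement has rank at most $2^{n(h-\gamma)}$, so $\varphi_R(\Pi)\to1$ by (F3). Put $t':=\Pi t_n\Pi$. By (F4), this test accepts $(\id\otimes\cN_{n,\omega})(\varphi^n)$ with probability at least $1-3\gamma$, for all $\omega$ and all large $n$. For every state $\sigma$ on $\cB^n$,
\[\tr\big(t'(\varphi_R^n\otimes\sigma)\big)\le2^{-n(h-\gamma)}\|\tr_Rt_n\|\le2^{-n(r-(\kappa+1)\gamma)} .\]

Let the parties share $M:=\lceil2^{n(r-(\kappa+2)\gamma)}\rceil$ copies of $\varphi^n$, with the receiver holding the references. Message $j$ is sent by feeding the $j$-th input system into the channel. The receiver applies (F5) to the $M$ tests $t'$, each acting on the output and one reference. The unused references are independent of the output. So the error is at most
\[6\gamma+4M2^{-n(r-(\kappa+1)\gamma)}=6\gamma+o(1).\]
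Letting $\gamma\to0$ shows that $r$ is achievable.

\emph{Converse.} Given an assisted code, record a uniformly distributed message in a register $F$. Let $\zeta$ be the joint state of $F$, $B'$ and the $n$ input sites after encoding. Let $\phi_1$ be a purification of the input marginal, with reference $\cA^n$. Then $\zeta=(\Gamma\otimes\id)(\phi_1)$ for a trace-preserving completely positive map $\Gamma$ from the reference to $FB'$.

If $(b_j)$ is the decoding measurement, put $t_1:=(\Gamma^*\otimes\id)(\sum_j\pr j\otimes b_j)$. We have $\Gamma((\phi_1)_R)=\frac1M\idn_F\otimes\zeta_{B'}$, so \eqref{meta} holds for $g=i$. Moreover, $\eps$ is at most the error of the code. Lemma \ref{periodic}c) finishes the proof.
\end{IEEEproof}

Let $\Phi$ be the standard maximally entangled unit vector in $\cc^M\otimes\cc^M$. The \emph{entanglement fidelity} of a subspace code for a map $\cN$ is
\[\langle\Phi|(\id\otimes\Lambda\circ\cN)\big((\idn\otimes V)\pr\Phi(\idn\otimes V)^*\big)|\Phi\rangle .\]
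The next lemma is a version of the one-shot decoupling bound, phrased for our tests.

\begin{lemma}\label{oneshot}
Let $\cN$ be a trace-preserving completely positive map on $D\times D$ matrices. Let $\phi$ be a state on $\cc^D\otimes\cc^D$ and put $\rho:=(\id\otimes\cN)(\phi)$. Suppose a test $t$ satisfies $\rho(t)\ge1-\eps$ and $\tr_Rt\le\beta\idn$. For every $M\le D$ there is a subspace code of size $M$ with entanglement fidelity at least $1-8\eta$, where $\eta:=\sqrt{M\beta}+4\sqrt\eps$.
\end{lemma}
\begin{IEEEproof}
We may assume $\eta<1/8$. Let $E$ be a copy of $RB$ and let $\Omega$ be the unnormalized maximally entangled vector of $RB$ and $E$. Put $\sigma:=\rho^{\mathsf T}$ on $E$. Then $\chi:=(\idn\otimes\sqrt\sigma)\Omega$ purifies $\rho$. Let $\chi':=\sqrt t\,\chi$.

The $B$-marginal of the vector $\sqrt t\,\Omega$ is $\tr_Rt$. Its $RE$-marginal has the same nonzero eigenvalues and is thus at most $\beta\idn$. Conjugating by $\sqrt\sigma$ gives $\chi'_{RE}\le\beta\idn\otimes\sigma$. Since $(\idn-\sqrt t)^2\le\idn-t$, we also have $\|\pr\chi-\pr{\chi'}\|_1\le2\sqrt\eps$.

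Let $Y$ be the random matrix in (F6). For Hermitian $H$, splitting into positive and negative parts gives $\ee\|\frac DMYHY^*\|_1\le\|H\|_1$. So (F6), applied to $\chi'_{RE}$, and the triangle inequality give
\[\ee\Big\|\frac DMY\chi_{RE}Y^*-\frac\idn M\otimes\sigma\Big\|_1\le\eta .\]
The weight $q:=\frac DM\|Y\chi\|^2$ has mean $1$. Hence there is a $Y$ for which the norm is at most $\eta q$. For this $Y$ we have $|q-1|\le\eta q$, and in particular $q>0$. The normalized $RE$-marginal of $Y\chi$ is then within $2\eta$ of $\frac\idn M\otimes\sigma$ in trace norm.

By Uhlmann's theorem there is a decoder $\Lambda$ for which $\id\otimes\Lambda\circ\cN$ maps the normalization of $Y\phi Y^*$ to a state of fidelity at least $1-2\eta$ with $\Phi$. By linearity, some pure input $v\in\cc^M\otimes\cc^D$ does as well.

The first marginal of $v$ then has fidelity at least $1-2\eta$ with $\idn/M$. Uhlmann's theorem gives an isometry $V$ with $|\langle v,(\idn\otimes V)\Phi\rangle|^2\ge1-2\eta$. The square root of one minus the fidelity is a metric that contracts under channels. So $(V,\Lambda)$ has entanglement fidelity at least $1-(2\sqrt{2\eta})^2$.
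\end{IEEEproof}

\begin{theorem}[Quantum codes: direct part]
$Q_r(K)\ge J(\cA,c)$. If $K$ is DIMA, then $Q(K)\ge J(\cA,c)$.
\end{theorem}
\begin{IEEEproof}
Let $0<r<J(\cA,c)$ and let $\gamma>0$ be small. Choose an ergodic $\varphi$ with $\mu_\varphi\{c>r\}>1-\gamma^2$. Put $M:=2^{\lfloor n(r-(\kappa+1)\gamma)\rfloor}\le d^n$ and $\delta:=46\sqrt\gamma$. Lemmas \ref{robust} and \ref{oneshot} show the following for all large $n$. For every $\omega$ there is a subspace code of size $M$ whose entanglement fidelity $F(\omega)$ for $\cN_{n,\omega}$ exceeds $1-\delta$.

For a fixed code, $F(\omega)$ is affine and weak$^*$ continuous on the compact convex set of boundary conditions. By compactness, finitely many codes suffice for all $\omega$. The minimax theorem gives probabilities $p_w$ on these codes with $\sum_wp_wF_w(\omega)\ge1-\delta$ for all $\omega$.

Replace $(V_w,\Lambda_w)$ by $(V_wU,\,U^*\Lambda_w(\cdot)U)$, where $U$ is a uniformly random Clifford unitary on $\cc^M$. By (F7), the resulting random code has error at most $\delta$. Letting $\gamma\to0$ proves the first claim.

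Now let $K$ be DIMA. Let $\omega_0$ put every outside site in a fixed pure state $|0\rangle$, and take a code with $F(\omega_0)>1-\delta$. Write $f(\xi)$ for the fidelity with which it transmits a unit vector $\xi$ under $\omega_0$. Choose an orthonormal basis successively, so that $\xi_j$ minimizes $f$ on the orthogonal complement of $\xi_1,\dots,\xi_{j-1}$.

Since $\pr\Phi\le\sum_j\pr{\bar\xi_j}\otimes\pr{\xi_j}$, the mean of the $f(\xi_j)$ is at least $F(\omega_0)$. These values are nondecreasing, so $f(\xi_{M/2+1})\ge1-2\delta$. Hence $f\ge1-2\delta$ on the span of the last $M/2$ vectors. Restrict the code to this span, and let the decoder replace any output orthogonal to it by a fixed state.

Finally take $m$ from \eqref{dima} with $\eps=\delta$, and append $m$ sites in the state $|0\rangle$ at both ends of the code. Apply \eqref{dima} to the tests $\Lambda^*(\pr\xi)$. It shows that the new code, of length $n+2m$ and size $M/2$, has error at most $3\delta$. As $m$ does not depend on $n$, the second claim follows.
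\end{IEEEproof}

\begin{theorem}[Quantum codes: converse]
$Q(K)\le Q_r(K)\le J(\cA,c)$.
\end{theorem}
\begin{IEEEproof}
The first inequality holds by definition. Take a random code of error $e$, and embed $\cc^M$ in the reference space $(\cc^d)^{\otimes n}$. Let $\phi(w)$ be the vector state of $(\idn\otimes V_w)\Phi$, and put $t(w):=(\id\otimes\Lambda_w^*)(\pr\Phi)$. Then $\tr_Rt(w)=\idn/M$, which gives \eqref{meta} for $g=c$.

Let $\omega$ carry the state $\sum_wp_w\phi(w)_A$ independently on every other block of length $n$. Averaging over $\xi$ and using (F7), we get $\sum_wp_w(1-F_w(\omega))\le2e$.

Draw $w_1,\dots,w_L$ independently from $p$, and use $\phi_j=\phi(w_j)$ and $t_j=t(w_j)$ in Lemma \ref{periodic}. In the periodic input, any $L$ consecutive blocks have independent indices. Each of the finitely many operators $K_\cR(t(w))$ is a norm limit of local operators. Therefore
\[\lim_{L\to\infty}\ee\,\eps=\sum_wp_w(1-F_w(\omega))\le2e .\]
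So some $L$ and some choice of $w_1,\dots,w_L$ give $\eps\le2e+1/n$. Lemma \ref{periodic}c) applies.
\end{IEEEproof}

This completes the proof of Theorem \ref{main}.

\section{Two Examples}\label{examples}
\subsection{Failure of the Strong Converse}
For an ergodic channel and a rate $r>C(K)$, inequality \eqref{weak} gives $\liminf\bar e\ge1-C(K)/r$. For DIMA cq-channels this is the weak converse of \cite{bb}. The bound can be attained for every ratio $C(K)/r$ in $(0,1)$.

\begin{theorem}\label{nostrong}
For each $q\in(0,1)$ there is an ergodic IMC channel with four classical input letters, two classical output letters and $C(K)=q$. It admits codes of all lengths whose rates tend to $1$ and whose maximal and average errors tend to $1-q$.
\end{theorem}
\begin{IEEEproof}
\emph{The channel.} The input at site $v$ is $(u_v,x_v)\in\{0,1\}^2$, and the output is a bit $y_v$. Sites with $u_v=1$ are called \emph{marks}. For $\ell\ge1$, the pair $(v-2\ell,v)$ is an \emph{$\ell$-link} if the marks in $[v-2\ell,v]$ are exactly the points of that interval in one residue class modulo $\ell$.

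Such an interval contains at least two marks. Its first two marks determine $\ell$, and so do its last two. Thus at most one link starts at a site and at most one ends there. The links form disjoint increasing paths.

Let $Z^1,Z^2,\dots$ be independent stationary Markov chains on $\{0,1\}$, independent of the input. At each step $Z^\ell$ is redrawn with probability $\ell^{-3}$ and is kept otherwise. A redrawn value equals $1$ with probability $q$. An $\ell$-link ending at $v$ is \emph{open} if $Z^\ell_v=1$. Along each open link we impose
\begin{equation}\label{link}
y_v=y_{v-2\ell}+x_v\pmod2 .
\end{equation}
On each connected component of open links, isolated sites included, these equations have two solutions. We choose one uniformly, and independently for different components.

Let $I$ be a finite interval. Since paths are increasing, two sites of $I$ in one component are joined by links inside $I$. Given the chains, the output on $I$ is therefore uniform on the solutions of \eqref{link} for the open links inside $I$. This law depends only on the input in $I$ and on the $Z^\ell_v$ with $v\in I$ and $2\ell<|I|$. So the channel is stationary and IMC.

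\emph{Ergodicity.} Fix an input sequence and follow the path of links from a given site to the right. If it is finite, or its link lengths tend to infinity, it has density zero. Otherwise it uses some $\ell$ infinitely often, and then one of its links is closed almost surely. Hence, almost surely, the open path from every site has density zero. It follows that the probability $\pi_j$ that an open path joins $I$ to $I+j$ tends to zero in Ces\`aro mean.

Let $b_1,b_2$ be supported in $I$ and let $j\ge|I|$. Given the chains, the outputs on $I$ and $I+j$ are independent unless such a path exists. The conditional expectations of $b_1$ and $T^jb_2$ are bounded functions of a fixed finite family of mixing chains, observed on $I$ and on $I+j$. Their covariance tends to zero. At the given input we thus have $|D_j|\le2\|b_1\|\|b_2\|\pi_j+o(1)$. Dominated convergence and local approximation show that the channel is output weakly mixing. It is ergodic by Lemma \ref{mixing}.

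\emph{Capacity and codes.} Given the input and the chains, the entropy of $y_1,\dots,y_n$ is $n$ minus the number of open links in $[1,n]$. The expected number of these is at most $qn$. So the mutual information of a block is at most $qn$, and Fano's inequality gives $C(K)\le q$.

For large $n$ put $\ell:=\lceil\sqrt n\rceil$. Place marks at the multiples of $\ell$, and use $x_{2\ell+1},\dots,x_n$ as the message. The rate tends to $1$. Decoding by \eqref{link} succeeds whenever $Z^\ell=1$ throughout $[1,n]$, which has probability at least $q(1-n\ell^{-3})$. Thus $\limsup e\le1-q$. Now \eqref{weak} gives $C(K)\ge q$ and $\liminf\bar e\ge1-q$.
\end{IEEEproof}

\subsection{Deterministic Quantum Codes}
In the next channel the surrounding inputs can select a unitary on the code block. This unitary hardly changes any single-site observable, yet it can act as a logical phase flip.

\begin{theorem}\label{noq}
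There is an ergodic channel with $d=4$ such that $Q(K)=0$ and $Q_r(K)\ge1$.
\end{theorem}
\begin{IEEEproof}
\emph{The channel.} Each input site consists of a control qubit and a data qubit, and $\cB$ is the algebra of the data qubit. For $k\ge1$, call a unitary $U$ on $4^k$ sites \emph{flat} if $\|[U,u]\|\le\pi2^{-k}$ for every single-site unitary $u$. Let $\cU_k$ be a finite set of flat unitaries that contains $\idn$ and is $\frac18$-dense among them. Choose pairwise distinct integers $L(k,U)>4^k$ for all $k$ and $U\in\cU_k$.

Let $I$ be an interval of $4^k$ sites. Its \emph{$U$-frame} consists of two copies of the control word $10^{L(k,U)}1$, one directly to the left of $I$ and one directly to the right. Let $P_{I,U}$ be the projection onto the control configurations that show this frame. For fixed $I$ these projections are mutually orthogonal and act outside $I$. So, with $U_I$ denoting $U$ acting on $I$,
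\[G_I:=\idn+\sum_{U\in\cU_k}P_{I,U}(U_I-\idn)\]
is unitary.

Suppose that $I\ne I'$ have length $4^k$ and $P_{I,U}P_{I',U'}\ne0$. The two neighbours of $I$ carry ones. So $I$ cannot meet a run of more than $4^k$ zeros, nor contain a one adjacent to such a run. Hence $I$ misses the frame of $I'$. It also misses $I'$, since otherwise it would contain a neighbour of $I'$.

Consequently $P_{I,U}(U_I-\idn)$ and $P_{I',U'}(U'_{I'}-\idn)$ always commute: either both products vanish or all four factors commute. Conjugation by all $G_I$ with $|I|=4^k$ therefore defines an automorphism $\alpha_k$ of $\cA^\zz$ that commutes with $T$. Here $G_I$ acts on observables by $a\mapsto G_I^*aG_I$.

Let $u$ be a unitary on one data qubit. It commutes with $G_I$ unless $I$ contains its site. For the intervals of length $4^k$ that do, all $P_{I,U}$ are mutually orthogonal. Hence $\|\alpha_k(u)-u\|\le\pi2^{-k}$. These bounds are summable, and such unitaries generate $\cB^\zz$. So the norm limit
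\[K(b):=\lim_{k\to\infty}\alpha_1\circ\dots\circ\alpha_k(b)\qquad(b\in\cB^\zz)\]
exists and defines a stationary unital $*$-homomorphism. All $D_j$ vanish, so $K$ is ergodic by Lemma \ref{mixing}.

If all controls are $|1\rangle$, the data pass unchanged. Entangling each data qubit maximally with its reference gives $c(\psi_\varphi)=1$. Theorem \ref{main} yields $Q_r(K)\ge1$.

\emph{The block channels.} Fix $n=4^k$ and $U\in\cU_k$. Let $\omega_U$ be the product boundary condition that shows the $U$-frame of $[1,n]$, with all other controls $|1\rangle$ and all data $|0\rangle$.

The two outside runs of zeros can belong only to this frame. Runs inside $[1,n]$ can belong only to frames of a level below $k$, and the framed interval then lies in $[1,n]$. On states, the levels act in increasing order. Those below $k$ together act as a unitary $G$ on the block that does not depend on $U$. Level $k$ acts as $U$, and higher levels act trivially. Thus
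\[\cN_{n,\omega_U}(\rho)=\tr_{\rm control}(UG\rho\,G^*U^*).\]

\emph{No large code works.} Put $\Delta:=2^k$, and let $(V,\Lambda)$ be a subspace code of length $n$ with $M>(16n)^\Delta$. Fix a unit vector $\xi_0\in\cc^M$. Let $P_j$ project onto the span of the vectors $aGV\xi_0$, where $a$ acts on at most $j$ sites. The rank of $P_j$ is at most $(16n)^j$. So there is a unit vector $\xi_1$ with $P_{\Delta-1}GV\xi_1=0$. In particular $\xi_1\perp\xi_0$.

Put $H:=\sum_{j=0}^{\Delta-1}(\idn-P_j)$. For a single-site unitary $u$ we have $uP_ju^*\ge P_{j-1}$, where $P_{-1}:=0$. Hence $uHu^*\le H+\idn$. The same holds for $u^*$, so $\|uHu^*-H\|\le1$. It follows that $U_0:=\exp(\mathrm i\pi H/\Delta)$ is flat.

The unitary $U_0$ fixes $GV\xi_0$ and changes the sign of $GV\xi_1$. With $\xi_\pm:=(\xi_0\pm\xi_1)/\sqrt2$, it maps $GV\xi_+$ to $GV\xi_-$. Choose $U\in\cU_k$ with $\|U-U_0\|\le\frac18$.

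Compare sending $\xi_+$ under $\omega_U$ with sending $\xi_-$ under $\omega_{\idn}$. The probabilities that the decoded state passes the test $\pr{\xi_+}$ differ by at most $\frac18$. If the code has error $e$, the first is at least $1-e$ and the second is at most $e$. So $e\ge\frac7{16}$. Since $\Delta\log(16n)=o(n)$, no positive rate is achievable.
\end{IEEEproof}

\section{Appendix}
We collect the known results used above. Elementary properties of entropy and fidelity, including Uhlmann's theorem, can be found in \cite{watrous}.

\subsection{Ergodic States and Entropy}
\begin{itemize}
\item[(F1)] A stationary state $\theta$ is ergodic if and only if $\frac1k\sum_{j<k}\theta(y_1T^jy_2)\to\theta(y_1)\theta(y_2)$ for all $y_1,y_2$. Equivalently, the variance of $\frac1k\sum_{j<k}T^jy$ tends to zero for every self-adjoint $y$. In particular, marginals of ergodic states are ergodic. Every stationary state is the barycentre of a unique probability measure on the ergodic states. The same statements hold for $T^m$. See \cite{br}.

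\item[(F2)] On $T^m$-invariant states the entropy rate exists. It is affine, upper semicontinuous and unchanged by shifts \cite{br,bkss}. The coherent information $c_n$ is convex. By strong subadditivity, its value on a union of disjoint blocks is at least the sum of its values on the blocks. Moreover $|c_n|\le n\log\tr\idn_\cR$, and $c_n\le0$ if $\cR$ is commutative.

\item[(F3)] Let $\theta$ be ergodic and $a<s(\theta)$. The maximum of $\theta(P)$ over projections $P$ on $[1,n]$ with $\tr P\le2^{na}$ tends to zero. This is part of the quantum Shannon--McMillan theorem \cite{bkss}.
\end{itemize}

\subsection{One-Shot Inequalities}
\begin{itemize}
\item[(F4)] For a state $\theta$, a test $t$ and a projection $P$, we have $\theta(PtP)\ge\theta(t)-2\sqrt{1-\theta(P)}$. This follows from $t-PtP=(\idn-P)t+Pt(\idn-P)$ and the Cauchy--Schwarz inequality.

\item[(F5)] For tests $t_1,\dots,t_M$ there are tests $b_j$ with $\sum_jb_j\le\idn$ and $\idn-b_j\le2(\idn-t_j)+4\sum_{j'\ne j}t_{j'}$ \cite{hn}.

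\item[(F6)] Let $Y$ consist of the first $M$ rows of a Haar random $D\times D$ unitary. Let $\tau\ge0$ act on $\cc^D\otimes E$, with $\tr\tau\le1$ and $\tau\le\beta\idn\otimes\sigma$ for a state $\sigma$. Then
\[\ee\Big\|\frac DMY\tau Y^*-\frac\idn M\otimes\tau_E\Big\|_1\le\sqrt{M\beta}.\]
This is \cite[Theorem 3.3]{dbwr} for the rescaled compression to $\cc^M$. The two collision entropies in that theorem are at least $-\log\beta$ and $-\log M$.

\item[(F7)] If a trace-preserving completely positive map on $M\times M$ matrices has entanglement fidelity $F$, its mean fidelity on unit vectors is $(MF+1)/(M+1)$ \cite{hhh}. If $M$ is a power of two, the mean may be taken over the Clifford orbit of any unit vector \cite{dcel}.
\end{itemize}

\end{document}
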